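\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{fact}[theo]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathsf{D_{KL}}}
\newcommand{\TV}{\mathsf{d_{TV}}}
\newcommand{\CE}{\mathsf{CE}}
\newcommand{\pa}{\mathsf{pa}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\title{Graph Structure Sampling Squares the Exponent:\\ The Time Needed to Learn Bayes Nets with a Known Skeleton}
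\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharyya, Gayen, George John, Sen and Vinodchandran learn Bayes nets of indegree $d$ on a known $n$-vertex chordal skeleton by sampling weighted acyclic orientations. The exponent of $n$ in their running time is of order $d^2$. We determine how far it can be lowered.

Under the randomized Exponential Time Hypothesis, every proper learner needs time $n^{\Omega(d^2)}$. This holds for binary variables, in the realizable setting, and at total variation error $0.99$. It also holds for approximate implementations of their orientation sampler. For skeletons of treewidth $w\ge d$ and large enough $d$, the optimal exponent is $\Theta(dw)$.

We then give an improper agnostic learner in KL divergence that samples no graphs. Over an alphabet of size $k$, it runs in time $n^d\cdot\poly(n,k^{d+w},1/\eps)$. Its exponent $d+O(1)$ does not depend on the treewidth and is optimal, up to the additive constant, for statistical query algorithms. In particular, on skeletons of logarithmic treewidth, improper learning takes polynomial time while proper learning does not.
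\end{abstract}

\section{Introduction}

A Bayesian network (Bayes net) describes a distribution on $[k]^n$ by a directed acyclic graph (DAG) and one conditional probability table per vertex. When the indegree is at most a constant $d$, polynomially many samples suffice to learn the distribution. The difficulty is computational. Since the work of Chow and Liu on trees \cite{CL68}, efficient algorithms have relied on restrictions on the \emph{skeleton}, the undirected graph underlying the DAG.

Bhattacharyya, Gayen, George John, Sen and Vinodchandran \cite{BGGSV} gave a general method for designing such algorithms. They run exponential weights with one expert per DAG, and they implement it by weighted counting and sampling of DAGs. Their main application is to a known chordal skeleton, for which they obtain both a proper and an improper agnostic learner. These take polynomial time for constant $d$.

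The degree of this polynomial is larger than one might expect. All relevant statistics concern a vertex and at most $d$ of its neighbors, so they can be computed in time $n^{d+O(1)}$. But the dynamic program of \cite{BGGSV} records a parent set for every vertex of a clique at once, and so it has up to $\binom{n+d}{d}^{d+1}$ states per clique. The earlier dynamic program of Ordyniak and Szeider \cite{OS13}, for graphs of treewidth $w$, likewise takes time $n^{O(dw)}$.

\emph{We ask whether this product in the exponent is necessary.} We show that it is necessary for any learner that orients the skeleton, and hence for the structure sampling method. We also show that it is not necessary for learning the distribution.

\section{Our Results}

Let $G$ be an undirected graph on $n$ vertices, given to the learner. Let $\cC(G,d)$ be the class of Bayes nets on $[k]^n$ with skeleton $G$ and indegree at most $d$. This is the class studied in \cite{BGGSV}. Let $\cC_{\subseteq}(G,d)$ be the larger class in which the skeleton may be any subgraph of $G$. A distribution $\wh P$ is an \emph{$\eps$-approximation} for $P^*$ with respect to a class $\cC$ if
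\[
\kl(P^*\|\wh P)\le \inf_{Q\in\cC}\kl(P^*\|Q)+\eps .
\]
A learner is \emph{proper} if its output lies in the class. The setting is \emph{realizable} if $P^*$ lies in the class, and \emph{agnostic} if $P^*$ is arbitrary. Table~\ref{tab:results} summarizes our bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
 & Previous time & Proper & Improper\\[-4pt]
Known skeleton & \cite{BGGSV,OS13} & (Theorem~\ref{thm:lower}) & (Theorem~\ref{thm:upper})\\
\midrule
Chordal & $n^{O(d^2)}$ & $n^{\Omega(d^2)}$ & $n^{d+O(1)}$\\
Constant treewidth $w\ge d$ & $n^{O(dw)}$ & $n^{\Omega(dw)}$ & $n^{d+O(1)}$\\
Treewidth $\log_2 n$ & $n^{O(\log n)}$ & not $n^{o(\log n)}$ & $n^{d+O(1)}$\\
\bottomrule
\end{tabular}
\caption{Running times for binary variables, constant accuracy and fixed $d\ge50$. The lower bounds assume the randomized Exponential Time Hypothesis (rETH).}
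\label{tab:results}
\end{table}

\paragraph{Proper Learning}
Our lower bound applies to a task that is easier than proper learning.

\begin{defi}[Weak structure learner]
A \emph{weak structure learner} receives $G$, $d$ and samples from a distribution $P^*\in\cC(G,d)$ on binary variables. It outputs a linear order $\prec$ of the vertices. With probability at least $2/3$, some Bayes net on $G$ oriented along $\prec$ must be within total variation distance $0.99$ of $P^*$.
\end{defi}

The output orientation may have any indegree, and no tables need be produced. By Pinsker's inequality and topological sorting, a proper learner for $\cC(G,d)$ or $\cC_\subseteq(G,d)$ with $\eps\le1$ gives a weak structure learner.

\begin{theo}\label{thm:lower}
Assume rETH. There is a constant $c>0$ such that the following hold.
\begin{itemize}
\item[(i)] For every fixed $d\ge50$, no weak structure learner for chordal skeletons runs in time $O(n^{cd^2})$.
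\item[(ii)] For all fixed $w\ge d\ge50$, none for skeletons of treewidth at most $w$ runs in time $O(n^{cdw})$.
\item[(iii)] For $d=50$, none for skeletons of treewidth at most $\log_2n$ runs in time $n^{o(\log n)}$.
\end{itemize}
\end{theo}

So the exponent of the proper learner in \cite{BGGSV} is optimal up to a constant factor. That paper asks whether approximate sampling, for example by Markov chains, can help. Corollary~\ref{cor:sampling} shows that it cannot help with this exponent: drawing an orientation from the exponential weights takes time $n^{\Omega(d^2)}$ even if total variation error $1/4$ is allowed. This step is used by their improper learner as well.

\paragraph{Improper Learning}
A learner that need not orient the skeleton can be much faster.

\begin{theo}\label{thm:upper}
There is an algorithm that receives a graph $G$ of treewidth $w$, integers $d\ge1$ and $k\ge2$, parameters $\eps,\delta\in(0,1)$, and
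\[
\widetilde O\Big(\frac{n^2}{\eps^2}+\frac{nk^{d+1}}{\eps}\Big)
\]
samples from an arbitrary distribution $P^*$ on $[k]^n$. With probability at least $1-\delta$, it returns a sampler for an $\eps$-approximation of $P^*$ with respect to $\cC_\subseteq(G,d)$. The algorithm runs in time
\[
n^d\cdot\poly\big(n,k^{d+w},1/\eps,\log(1/\delta)\big),
\]
and the sampler runs in time $\poly(n,k^{d+w},1/\eps,\log(1/\delta))$. The degrees of both polynomials are absolute constants.
\end{theo}

A chordal graph with an acyclic orientation of indegree $d$ has treewidth at most $d$. For chordal skeletons, the exponent therefore falls from order $d^2$ to $d+O(1)$. The standard parity example shows that this is optimal, up to the additive constant, for statistical query algorithms (Proposition~\ref{prop:sq}).

Another question in \cite{BGGSV} is whether their theorem extends to bounded treewidth. They point to the Tutte polynomial, which counts unweighted acyclic orientations in time $f(w)\,\poly(n)$ \cite{Noble98}. Our two theorems show that an exponent independent of $w$ is attainable for improper learning and, under rETH, unattainable for proper learning.

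\begin{rem}
The sample bound in Theorem~\ref{thm:upper} improves on the agnostic bounds of \cite{BGGSV}, whose first terms are $n^4/\eps^4$ and $n^3/(\eps\delta)^2$. It does not match their realizable bound $\widetilde O(nk^{d+1}/(\eps\delta))$. Our output is a sampler, and we do not provide an exact evaluator for its probabilities. The constant degrees in the theorem are large, and we have not optimized them.
\end{rem}

\section{Our Techniques}

\paragraph{Encoding a Choice in an Orientation}
A bag of $w$ vertices, each with $d$ parents, can hold about $dw\log n$ bits in the identities of those parents. We use this capacity to encode a clique of size $\Theta(dw)$. Realizability is the main obstacle. We cannot assign scores to parent sets freely. We need a distribution that can be sampled without knowing the clique, and that factorizes exactly over an orientation describing the clique.

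We use groups of pairwise non-adjacent vertices, called leaves. An order selects the first leaf in each group. A parity gadget forces this leaf to be a source, so any two selected leaves are independent in the model. A second gadget makes two leaves independent in the data precisely when they are compatible choices. Finally, $O(\log d)$ random selector bits decide which gadgets are active in each sample. A single orientation must therefore work for all of them.

\paragraph{Learning without Orienting}
A Bayes net has the form $\exp(\sum_v\psi_v)$, where $\psi_v\le0$ depends on $v$ and its parents. We let $\psi_v$ be any convex combination of such functions, over different parent sets, and impose neither acyclicity nor consistency. Maximum likelihood then becomes a convex problem. However, $\psi_v$ may now depend on every neighbor of $v$, so dynamic programming no longer applies, even on a star.

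We sample from the model by passing particles up a tree decomposition. To control their variance, we keep one property of Bayes nets: for every vertex set $W$, the product of the tables in $W$ sums to one over the values of $W$. We show that a polynomial bound on these sums, for just $O(n^2)$ sets $W$, makes polynomially many particles sufficient. The sums are convex in $\psi$, and we add them to the objective as a small penalty. The penalty costs a Bayes net almost nothing. It also keeps every iterate easy to sample, which is what we need in order to compute the next iterate.

\section{Related Works}

\paragraph{Distribution Learning}
The closest work is \cite{BGGSV}. Earlier finite-sample results cover trees and known DAGs \cite{BGPTV23}, and realizable polytrees with a known skeleton \cite{CYBC24}. Narasimhan and Bilmes \cite{NB04} and Chechetka and Guestrin \cite{CG07} learn Markov networks of bounded treewidth, with an exponent that grows with that treewidth. For a Bayes net, the relevant graph in their results is the moral graph, whose treewidth can be of order $dw$. Abbeel, Koller and Ng \cite{AKN06} learn positive factor graphs of bounded total degree and return an unnormalized model. Such a model need not yield a sampler, as Risteski and Vuong \cite{RV26} show for Ising models under cryptographic assumptions.

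\paragraph{Hardness of Structure Learning}
Ordyniak and Szeider \cite{OS13} maximize a decomposable score over the DAGs inside a graph of fixed treewidth $w$ in time $O(\Delta^{2(w+1)}n)$. Here $\Delta$ is the number of candidate parent sets per vertex, so $\Delta\le n^d$ for us. They also prove W[1]-hardness in $w$, and we follow them in reducing from the clique problem. Ganian and Korchemna \cite{GK21} extend the hardness to further parameters. These reductions choose the scores directly, so they do not apply to realizable learning, and they do not give the product $dw$. Hardness for scores arising from a distribution was shown in \cite{CHM04,BCGM25}, where the distribution is a marginal of a Bayes net and the treewidth is unrestricted. Our selector bits use the representation known as a Bayesian multinet \cite{GH96}.

\paragraph{Particle Methods and Convex Fitting}
Our sampler is a stratified form of divide-and-conquer sequential Monte Carlo \cite{LJN17,KCJ}. Related sampling schemes on trees appear in approximate counting \cite{ACJR21}. Expanding a second moment over the places where two particles coincide follows \cite{CDG11}. Using such a moment to lower bound the output law is familiar from conditional sequential Monte Carlo \cite{ALV18}. Our optimizer is the Frank--Wolfe method with an approximate oracle \cite{Jaggi13}, in the spirit of greedy feature induction \cite{DDL97}. Its objective uses $Z-1$ in place of $\log Z$, as in \cite{BC15}. What we add is a variance bound in terms of a few partial normalizing constants, and the use of those constants as a penalty.

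\section{Open Problems}

\begin{itemize}
\item Can time $n^{d+O(1)}$ and sample size $\widetilde O(nk^{d+1}/\eps)$ be attained together on chordal skeletons?
\item Our parity gadget is deterministic. Does Theorem~\ref{thm:lower} hold when all table entries are bounded away from zero?
\item Part (iii) of that theorem uses indegree $50$. Does it hold for indegree two?
\end{itemize}

\paragraph*{Organization of the paper}
Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} and its consequence for structure sampling. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. Section~\ref{sec:sq} treats statistical queries.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless marked. The notation $\widetilde O(\cdot)$ hides powers of $\log(nk^d/(\eps\delta))$. We write $x_S$ for the restriction of $x$ to $S$. A \emph{source} of a DAG is a vertex without parents.

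\subsection{Probability Distributions}

Let $\TV(P,Q)=\max_A|P(A)-Q(A)|$. Pinsker's inequality states that $\TV(P,Q)^2\le\kl(P\|Q)/2$. The coefficient $\mathsf{BC}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$ is multiplicative over product distributions and satisfies
\begin{equation}\label{eq:bc}
1-\mathsf{BC}(P,Q)\le\TV(P,Q)\le\sqrt{1-\mathsf{BC}(P,Q)^2}.
\end{equation}
The cross-entropy $\CE(Q)=\E_{x\sim P^*}[-\log Q(x)]$ differs from $\kl(P^*\|Q)$ by a term that does not depend on $Q$.

A Bayes net on a DAG $D$ is a distribution of the form $Q(x)=\prod_vQ(x_v\mid x_{\pa(v)})$. It remains a Bayes net if arcs are added to $D$ without creating a cycle. Given a list of samples, the \emph{add-one table} for a vertex $v$ and parent set $S$ is
\[
P^+_{v,S}(x_v\mid x_S)=\frac{\#\{\text{samples equal to $x$ on }S\cup\{v\}\}+1}{\#\{\text{samples equal to $x$ on }S\}+k}.
\]
Let $P^+_D$ be the Bayes net on $D$ with these tables.

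\begin{fact}[\cite{BGPTV23}; see also {\cite[Section 7.2]{BGGSV}}]\label{fact:addone}
Fix any distribution $P^*$ on $[k]^n$, a DAG $D$ of indegree at most $d$, and $\alpha,\delta\in(0,1)$. If $P^+_D$ is built from at least $\widetilde O(nk^{d+1}/\alpha)$ samples, then with probability at least $1-\delta$ we have $\CE(P_D^+)\le\CE(Q)+\alpha$ for every Bayes net $Q$ on $D$.
\end{fact}

\subsection{Graphs and Computation}

A \emph{tree decomposition} of $G=(V,E)$ is a tree $\cT$ with a bag $\chi_t\subseteq V$ at each node $t$. Every edge of $G$ lies in some bag, and the nodes whose bags contain a given vertex form a nonempty connected set. The treewidth is the smallest possible maximum bag size, minus one. A graph is chordal if and only if it has an \emph{elimination order} in which the later neighbors of each vertex form a clique. Its treewidth is then the largest number of later neighbors.

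\begin{fact}[\cite{Korhonen21}]\label{fact:td}
For a graph of treewidth $w$, a tree decomposition with bags of size at most $2w+2$ can be found in time $2^{O(w)}n$.
\end{fact}

By merging and duplicating bags, we may assume that $\cT$ has $O(n)$ nodes and maximum degree at most three.

The hypothesis rETH states that, for some $c_0>0$, 3-SAT on $m$ variables has no bounded-error algorithm running in time $O(2^{c_0m})$.

\begin{fact}[\cite{IPZ01}]\label{fact:eth}
Under rETH there is $c_1>0$ such that 3-colorability of $m$-vertex graphs has no bounded-error algorithm running in time $O(2^{c_1m})$.
\end{fact}

In Section~\ref{sec:upper} we count real arithmetic, $\exp$, $\log$ and draws from explicitly listed distributions as basic operations. The sampler there manipulates positive weights by sums, products and quotients. It can therefore be simulated to total variation error $2^{-j}$ with overhead polynomial in $j$ and its running time, as the definition of efficient samplability in \cite{BGGSV} requires.

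\section{Lower Bound for Proper Learning}\label{sec:lower}

Fix integers $a,b\ge2$, and put $K=ab$ and $\kappa=\lceil\log_2(3a+11)\rceil$. Let $H$ be a simple graph on $[N]$ with at least one edge, where $N$ is a power of two. We reduce from the problem of deciding whether $H$ has a $K$-clique. All random variables in this section take values in $\{\pm1\}$.

\subsection{A Layered Constraint System}

List the pairs in $[K]$ as $\{i_t,j_t\}$ for $t=1,\dots,L$, where $L=\binom K2$. The unknowns of our system are called \emph{cells}. There is a cell $(i,t)$ with domain $[N]$ for each $i\in[K]$ and $0\le t\le L$. There is also a cell $e_t$ for each $t\in[L]$, whose domain is the set of ordered pairs of adjacent vertices of $H$.

For each $t\in[L]$, partition $[K]$ into $b$ blocks of size $a$, with $i_t$ and $j_t$ in the same block. Each block gives a \emph{station} in \emph{layer} $t$, which imposes the following \emph{comparisons}.
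\begin{itemize}
\item For each $i$ in the block, the cells $(i,t-1)$ and $(i,t)$ are equal.
\item If the block contains $i_t$ and $j_t$, then $(i_t,t)$ equals the first coordinate of $e_t$, and $(j_t,t)$ equals the second.
\end{itemize}
The system has a solution if and only if $H$ has a $K$-clique. Indeed, the first kind of comparison gives each $i$ one vertex throughout, and the second makes these vertices pairwise adjacent.

A cell is \emph{attached} to a station if it occurs in one of its comparisons. A station has at most $2a+1$ attached cells and at most $a+2$ comparisons. A cell is attached to at most two stations, which lie in consecutive layers, and it occurs in at most three comparisons. Every comparison has the form $\lambda(y)=\lambda'(y')$, where $y,y'$ are the values of two distinct cells and $\lambda,\lambda'$ are maps into $[N]$.

\subsection{The Skeleton and the Distribution}

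For each station $\ell$, the graph $G_0$ contains a path $p_\ell-r_\ell-h_\ell$. We call $r_\ell$ and $h_\ell$ its \emph{hubs}. For each cell $u$ and each value $y$ in its domain, $G_0$ contains a \emph{leaf} $X_{u,y}$. This leaf is adjacent to both hubs of every station to which $u$ is attached. Let $G_0^+$ be obtained from $G_0$ by joining any two hubs that lie in the same layer or in consecutive layers.

We form $G_1$ from $G_0$, and $G_1^+$ from $G_0^+$, by adding \emph{selectors} $s_1,\dots,s_\kappa$. These are adjacent to each other and to all of $V(G_0)$. Each $s_j$ also receives two new neighbors $q_j,q_j'$ of degree one.

\begin{lem}\label{lem:chordal}
The graph $G_1^+$ is chordal. Both $G_1^+$ and $G_1$ have treewidth at most $4b+\kappa-1$.
\end{lem}
\begin{proof}
Eliminate the $q_j$ and $q_j'$, then the $p_\ell$, then the leaves, then the hubs layer by layer, and finally the selectors. The later neighbors of each vertex consist of selectors and of hubs from two consecutive layers, so they form a clique in $G_1^+$. A hub has at most $4b+\kappa-1$ later neighbors, and any other vertex has at most $\kappa+4$. Finally, $G_1$ is a subgraph of $G_1^+$.
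\end{proof}

We next define two kinds of \emph{tests}. A test involves one station $\ell$ and one or two cells. Its \emph{scope} consists of $p=p_\ell$, $r=r_\ell$, $h=h_\ell$ and all leaves of those cells. Each test specifies a distribution on its scope.

\begin{defi}[Order test]
There is an order test for each station and each cell $u$ attached to it. Draw independent uniform signs $p$ and $\xi$. Set $r=p\xi$ and $h=p$, and set every leaf of $u$ equal to $\xi$.
\end{defi}

\begin{defi}[Comparison test]
There is a comparison test for each comparison $\lambda(y)=\lambda'(y')$ that a station imposes on cells $u,u'$. Set $p=1$ and draw independent uniform signs $r,h$. Given $(r,h)$, draw all leaves of $u$ and $u'$ independently, with
\[
\E[X_{u,y}\mid r,h]=\frac12\Big(r+\frac{\lambda(y)}{N}\,h\Big),\qquad
\E[X_{u',y'}\mid r,h]=\frac12\Big(\frac{\lambda'(y')}{N}\,r-h\Big).
\]
\end{defi}

In a comparison test every leaf has mean zero, and
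\begin{equation}\label{eq:cov}
\E[X_{u,y}X_{u',y'}]=\frac{\lambda'(y')-\lambda(y)}{4N}.
\end{equation}
Thus these two leaves are independent exactly when $y$ and $y'$ satisfy the comparison.

A station is involved in at most $3a+3$ tests, and a cell in at most five. So the scope of a test meets the scopes of at most $(3a+2)+2\cdot4=3a+10$ other tests. Greedily color the tests by elements $\sigma\in\{\pm1\}^\kappa$ so that tests of one color have disjoint scopes. Let $P_\sigma$ be the distribution on $V(G_0)$ that runs the tests of color $\sigma$ independently and sets every remaining variable to $1$.

The distribution $P$ on $V(G_1)$ is now defined as follows. Draw all $q_j,q_j'$ independently and uniformly, set $s_j=q_jq_j'$, and draw the variables of $G_0$ from $P_s$. All probabilities used are dyadic. So $P$ can be sampled exactly in time $\poly(K,N)$, without knowledge of a clique.

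\subsection{From a Clique to an Orientation}

\begin{lem}\label{lem:complete}
If $H$ has a $K$-clique, then $P\in\cC(G_1,2a+\kappa+2)$ and $P\in\cC(G_1^+,2a+4b+\kappa+1)$.
\end{lem}
\begin{proof}
Fix a solution $(y_u)_u$ of the system, and call the leaves $X_{u,y_u}$ \emph{chosen}. Orient the edges along the following order: the $q_j$ and $q'_j$; the selectors; the $p_\ell$; the chosen leaves; the hubs, layer by layer and with $r_\ell$ before $h_\ell$; the other leaves.

In $G_1$, the parents of a hub are the $\kappa$ selectors, at most $2a+1$ chosen leaves, and one of $p_\ell,r_\ell$. Every other vertex has at most $\kappa+4$ parents. Passing to $G_1^+$ adds at most $4b-1$ parents to each hub. This gives the indegree bounds.

We check that every test factorizes over the orientation induced on its scope. In an order test, $p$ and the chosen leaf $X$ are independent. We then have $r=pX$ and $h=rX$, and every other leaf equals $rh$. In a comparison test, the chosen leaves $X,X'$ are independent by \eqref{eq:cov}. By the chain rule, we can draw $r$ given $(X,X')$ and then $h$ given $(X,X',r)$. Given these four variables, the other leaves are independent, and their laws depend only on $(r,h)$.

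Hence every $P_\sigma$ is a Bayes net on the same orientation of $G_0$. Each vertex of $G_0$ has all selectors as parents, so it can use its table from $P_\sigma$ when $s=\sigma$. Also, $s_j$ is a function of its parents $q_j,q'_j$. Thus $P$ is a Bayes net on the orientation of $G_1$, and therefore on that of $G_1^+$.
\end{proof}

\subsection{From an Orientation to a Clique}

We first show how parity constraints restrict the order of any approximating Bayes net.

\begin{lem}\label{lem:force}
Let $Q'$ be a Bayes net on a graph oriented along $\prec$, and let $\TV(P',Q')<1/4$. Then no variable has both of the following properties under $P'$:
\begin{itemize}
\item[(a)] it is a function of the variables preceding it;
\item[(b)] it is uniform and independent of the tuple of its preceding neighbors.
\end{itemize}
\end{lem}
\begin{proof}
Suppose $X_v=f(X_{\prec v})$ under $P'$, and that (b) holds. Define
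\[
g(x_{\prec v})=Q'\big(X_v=f(x_{\prec v})\mid x_{\pa(v)}\big)\in[0,1],
\]
using the table of $Q'$ at $v$. By (b), $\E_{P'}g=1/2$. Consequently
\[
1-\TV(P',Q')\le Q'\big(X_v=f(X_{\prec v})\big)=\E_{Q'}g\le\tfrac12+\TV(P',Q'),
\]
which is a contradiction.
\end{proof}

\begin{lem}\label{lem:sound}
Let $\gamma=1/(32\cdot4^\kappa N)$. Suppose that a Bayes net $Q$ on $G_1^+$, oriented along $\prec$, satisfies $\TV(P,Q)\le\gamma$. Give each cell the value that indexes its $\prec$-first leaf. Then all comparisons are satisfied.
\end{lem}
\begin{proof}
\emph{Step 1: removing the selectors.}
Each of $q_j,q_j',s_j$ is the product of the other two. The only neighbor of $q_j$ is $s_j$, which is independent of it, and the same is true of $q_j'$. By Lemma~\ref{lem:force}, $s_j$ must be the last of the three. So all $q_j,q_j'$ are sources.

Fix $\sigma$, and let $Q_\sigma$ be the Bayes net on $G_0^+$ obtained by substituting $s=\sigma$ into the tables of $Q$ at the vertices of $G_0$. Let $F$ be an event that fixes all $q_j,q_j'$ to values with $q_jq_j'=\sigma_j$. Then $P(F)=4^{-\kappa}$. In the factorization of $Q$, the tables of the $q_j,q_j'$ multiply to $Q(F)$, and the tables of the selectors are at most one. Hence every event $A$ concerning the variables of $G_0$ satisfies
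\[
4^{-\kappa}P_\sigma(A)-\gamma\le Q\big(F\cap\{s=\sigma\}\cap A\big)\le Q(F)\,Q_\sigma(A)\le4^{-\kappa}Q_\sigma(A)+\gamma .
\]
It follows that
\begin{equation}\label{eq:context}
\TV(P_\sigma,Q_\sigma)\le2\cdot4^\kappa\gamma=\frac1{16N}\qquad\text{for every }\sigma.
\end{equation}
All the $Q_\sigma$ use the same orientation of $G_0^+$.

\emph{Step 2: the first leaf of each cell is a source of this orientation.}
Let $X$ be the first leaf of a cell $u$. Take a station to which $u$ is attached, with variables $p,r,h$, and let $\sigma$ be the color of their order test. We apply Lemma~\ref{lem:force} to $P_\sigma$ and $Q_\sigma$. Under $P_\sigma$, the scope of the test is independent of all other variables. So only neighbors inside the scope matter for property (b).

The only neighbor of $p$ is $r$, which is independent of $p$. So $p$ is not a function of its predecessors. Since $p=h=rX$, we conclude that $p\prec h$, and that $r$ and $X$ do not both precede $p$.

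Now $h=p$ is a function of its predecessors. Its neighbors in the scope are $r$ and the leaves of $u$, which all equal $X$. It is independent of $r$ alone, and of $X$ alone. Therefore both $r$ and some leaf of $u$ precede $h$. In particular, $X\prec h$.

Suppose that $r\prec X$. Then $p\prec X$, since otherwise both $r$ and $X$ would precede $p$. So $X=pr$ is a function of its predecessors. But its only preceding neighbor in the scope is $r$, which is independent of it. This contradicts Lemma~\ref{lem:force}.

Thus $X\prec r\prec h$. This holds for every station to which $u$ is attached, so $X$ is a source.

\emph{Step 3: the comparisons hold.}
Consider a comparison test, of color $\sigma$, and let $X,X'$ be the first leaves of its two cells. By Step 2 they are independent under $Q_\sigma$. They have mean zero under $P_\sigma$. By \eqref{eq:context}, the mean of any $\pm1$-valued function changes by at most $1/(8N)$ between the two distributions. Hence
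\[
\big|\E_{P_\sigma}[XX']\big|\le\frac1{8N}+\big|\E_{Q_\sigma}X\big|\,\big|\E_{Q_\sigma}X'\big|\le\frac1{8N}+\frac1{64N^2}<\frac1{4N}.
\]
By \eqref{eq:cov}, the two integer labels are equal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The reduction.}
Take $M=\lceil10/\gamma^2\rceil$ disjoint copies of $G_1$, or of $G_1^+$, and let $P^*=P^{\otimes M}$. Disjoint unions preserve chordality and treewidth. One copy has $O(K^3N^2)$ vertices, and $4^\kappa=O(K^2)$. So the total number of vertices is
\begin{equation}\label{eq:size}
n=O(K^7N^4).
\end{equation}
A Bayes net on this skeleton is a product $Q_1\otimes\dots\otimes Q_M$ over the copies. If $\TV(P,Q_i)>\gamma$ for all $i$, then \eqref{eq:bc} gives
\[
\TV(P^*,Q_1\otimes\dots\otimes Q_M)\ge1-(1-\gamma^2)^{M/2}\ge1-e^{-5}>0.99 .
\]
So whenever a weak structure learner succeeds, its order satisfies the hypothesis of Lemma~\ref{lem:sound} in some copy. Here we use that a Bayes net on $G_1$ is also one on $G_1^+$, oriented along the same order.

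To test for a $K$-clique, run the learner on samples from $P^*$, and stop it if it exceeds its time bound. Accept if the first leaves in some copy solve the constraint system. We never accept when there is no clique. When there is one, we accept with probability at least $2/3$, provided that $d$ is at least the indegree in Lemma~\ref{lem:complete}. The running time is that of the learner times $\poly(n)$, where the degree of the polynomial is an absolute constant.

\emph{The parameters.}
Let $a=\lfloor d/7\rfloor\ge7$. Then $3a+11\le2^{a-1}$, so $\kappa+1\le a$. For (i), use $G_1^+$ with $b=a$. The required indegree is $6a+\kappa+1\le d$, and $K\ge d^2/64$. For (ii) and (iii), use $G_1$ with $b=\lfloor w/7\rfloor\ge a$. The required indegree is $2a+\kappa+2\le d$, the treewidth is at most $5b\le w$ by Lemma~\ref{lem:chordal}, and $K\ge dw/64$.

\emph{Applying rETH.}
We use the standard passage from coloring to cliques (cf.\ \cite{CHKX06}). Split the vertices of an $m$-vertex graph into $K$ nearly equal groups. Let $H$ have a vertex for each proper 3-coloring of each group. Join two colorings of different groups if their union is proper. Then $H$ has a $K$-clique exactly when the graph is 3-colorable. After padding with isolated vertices, $N\le2K\cdot3^{\lceil m/K\rceil}$. So \eqref{eq:size} gives $n=O(K^{11}3^{4m/K})$.

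Suppose that $d$ and $w$ are fixed and that the learner runs in time $O(n^\beta)$. It writes down an order, so $\beta\ge1$. We obtain a 3-coloring algorithm with running time $O(2^{c_2\beta m/K})$, for an absolute constant $c_2$. Fact~\ref{fact:eth} implies $\beta>c_1K/c_2$. This proves (i) and (ii) with $c=c_1/(64c_2)$.

For (iii), take $d=50$ and $w=\lceil\sqrt m\rceil$. Then $K=\Theta(\sqrt m)$ and $n=2^{O(\sqrt m)}$. Add isolated constant variables, if needed, so that $n\ge2^w$. A learner running in time $n^{o(\log n)}$ would now decide 3-colorability in time $2^{o(m)}$. \qed

\subsection{Sampling from the Exponential Weights}

Both learners in \cite{BGGSV} rely on the following random choice. They are given a list of samples that defines the add-one tables, further samples $x^{(1)},\dots,x^{(T)}$, and a rate $\eta$. They choose $t\in[T]$ uniformly. They then choose an acyclic orientation $D$ of $G$, of indegree at most $d$, with probability proportional to
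\[
\prod_{s<t}P^+_D\big(x^{(s)}\big)^\eta .
\]
An \emph{approximate orientation sampler} is an algorithm that, given the same input, outputs $D$ from a law within total variation distance $1/4$ of this one.

\begin{coro}\label{cor:sampling}
Assume rETH, and let $c$ be as in Theorem~\ref{thm:lower}. For every sufficiently large fixed $d$, no approximate orientation sampler for chordal graphs runs in time $O(n^{cd^2})$. This holds for $k=2$, tables built from $n^2$ samples, $T=n^8$, and any prescribed choice of $\eta\in[n^{-6},1]$.
\end{coro}

For these sample sizes and constant $\eps,\delta$, the stated range contains each of the rates used in \cite{BGGSV}.

\begin{proof}
Let $P^*\in\cC(G,d)$ have orientation $D^*$. By Fact~\ref{fact:addone}, $\kl(P^*\|P^+_{D^*})\le0.1$ with probability $1-o(1)$. The graph has at most $dn$ edges, so it has at most $2^{dn}$ orientations. Each function $\log P_D^+$ has range $O(n\log n)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$, the average of $\log P_D^+$ over the first $t-1$ samples is within $0.1$ of its mean for all $D$ and all $n^{7.5}<t\le T$.

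On these events, an orientation with $\kl(P^*\|P_D^+)>1$ has weight at most $e^{-0.7\eta(t-1)}=e^{-\Omega(n^{1.5})}$ times that of $D^*$. All such orientations together have probability $o(1)$. Also, $t>n^{7.5}$ with probability $1-o(1)$. So the approximate sampler returns $D$ with $\kl(P^*\|P_D^+)\le1$ with probability at least $3/4-o(1)$. This gives a weak structure learner with additional time $O(n^9)$, which contradicts Theorem~\ref{thm:lower}(i) once $cd^2\ge9$.
\end{proof}

\section{Improper Learning without Structure Sampling}\label{sec:upper}

Fix a tree decomposition $\cT$ of $G=(V,E)$ as in Fact~\ref{fact:td}, with $O(n)$ nodes, maximum degree at most three, and bags of size at most $\omega=2w+2$.

\subsection{Local Models and Partial Normalizing Constants}

Fix $B\ge\max\{1,\log k\}$. A function $[k]^V\to[-B,0]$ is \emph{local at $v$} if it depends only on $v$ and its neighbors in $G$. A \emph{local model} is a family $\psi=(\psi_v)_{v\in V}$ with $\psi_v$ local at $v$. For $W\subseteq V$, define
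\[
F_W(x)=\exp\Big(\sum_{v\in W}\psi_v(x)\Big),\qquad
Z(W,x)=\sum_{y\in[k]^W}F_W(y,x_{V\setminus W}),\qquad
Z^*(W)=\max_xZ(W,x).
\]
The sum $Z(W,x)$ depends on $x$ only through the set $\partial W$ of vertices outside $W$ that have a neighbor in $W$. We therefore also write $Z(W,z)$ for $z\in[k]^{\partial W}$. We write $Z(V)$ for the full normalizing constant.

\begin{fact}\label{fact:one}
If $\psi_v(x)=\log Q(x_v\mid x_{\pa(v)})$ for a Bayes net $Q$, then $Z(W,x)=1$ for all $W$ and $x$.
\end{fact}

To see this, sum out the vertices of $W$ in reverse topological order.

For a set $R$ of nodes of $\cT$, let $W(R)$ be the set of vertices of $G$ that occur only in bags of $R$. Let $e(R)$ be the number of edges of $\cT$ leaving $R$. A vertex in $\partial W(R)$ occurs in a bag of $R$ and also in a bag outside $R$. So it occurs at the outer end of an edge leaving $R$, and $|\partial W(R)|\le\omega\,e(R)$.

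\begin{defi}[Pieces and tameness]
A \emph{piece} is a nonempty connected set $R$ of nodes with $e(R)\le2$. For $\Lambda\ge1$, a local model is \emph{$\Lambda$-tame} if $Z^*(W(R))\le\Lambda$ for every piece $R$.
\end{defi}

Each piece is a component left after deleting at most two edges of $\cT$, so there are $O(n^2)$ pieces. They control all other connected sets.

\begin{lem}\label{lem:pieces}
Let $\psi$ be $\Lambda$-tame, and put $C=\Lambda^2k^\omega$. If $R$ is connected and $e(R)\le j$, where $j\ge1$, then $Z^*(W(R))\le C^j$.
\end{lem}
\begin{proof}
Tameness covers $e(R)\le2$. We prove by induction on $e=e(R)\ge2$ that $Z^*(W(R))\le\Lambda C^{e-2}$.

Let $e\ge3$, and take the outer ends of three edges leaving $R$. The three paths joining pairs of these nodes meet at a node $t\in R$. The forest $\cT-t$ has exactly three components, each containing one of the three outer ends. Let $R_i$ be the part of $R$ in the $i$-th component. Let $e_i\ge1$ count the edges leaving $R$ whose outer end lies in that component, so that $e_1+e_2+e_3=e$.

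If $R_i$ is nonempty, then it is connected and $2\le e(R_i)=e_i+1<e$. If it is empty, then $Z^*(W(R_i))=1$. In both cases $Z^*(W(R_i))\le\Lambda C^{e_i-1}$.

The set $W(R)\setminus\chi_t$ is the disjoint union of the sets $W(R_i)$. No edge of $G$ joins two of these sets, because every edge lies in a bag. Fix the values on $W(R)\cap\chi_t$, which can be done in at most $k^\omega$ ways, and bound the factors $e^{\psi_v}$ of those vertices by one. The remaining sum factorizes over $i$. Hence
\[
Z^*(W(R))\le k^\omega\prod_{i=1}^3Z^*(W(R_i))\le k^\omega\Lambda^3C^{e-3}=\Lambda C^{e-2}.\qedhere
\]
\end{proof}

\subsection{Sampling from a Tame Model}

Fix a piece $R$, put $W=W(R)$, and fix boundary values $z\in[k]^{\partial W}$. In this subsection all functions are evaluated with these boundary values. Root $R$ at a node $\rho$ having at most one neighbor in $R$, so that every node has at most two children. For $t\in R$, let $R_t$ consist of $t$ and its descendants, and define
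\[
U_t=W(R_t),\qquad V_t=W\cap\bigcup_{s\in R_t}\chi_s,\qquad I_t=V_t\setminus U_t,\qquad
U_t^\circ=U_t\setminus\bigcup_{t'\text{ child of }t}U_{t'}.
\]
The definition of a tree decomposition gives the following facts.
\begin{itemize}
\item The function $F_{U_t}$ depends only on the coordinates in $V_t$.
\item The set $V_t$ is the disjoint union of $W\cap\chi_t$ and the sets $U_{t'}$ over the children $t'$ of $t$.
\item We have $I_t\subseteq\chi_t$, and $I_{t'}\subseteq\chi_t$ for each child $t'$.
\item At the root, $U_\rho=V_\rho=W$ and $I_\rho=\emptyset$.
\end{itemize}
A \emph{fiber} at $t$ is the set of all points of $[k]^{V_t}$ with given values on $I_t$. Algorithm~\ref{alg:particles} builds a sparse random approximation to $F_W$. We write $|\nu|$ for the total mass of a measure $\nu$.

\begin{algorithm}[ht]
\caption{\textsc{Particles}$(\psi,R,z,M)$}\label{alg:particles}
\For{each $t\in R$, children before parents}{
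Set $\nu_t(y)\gets F_{U_t^\circ}(y)\prod_{t'\text{ child of }t}\mu_{t'}(y_{V_{t'}})$ for $y\in[k]^{V_t}$, storing only nonzero values\;
Set $\mu_t\gets0$\;
\For{each fiber $Y$ at $t$}{
Draw $M$ independent points of $Y$ with probabilities $\nu_t(y)/\nu_t(Y)$\;
For each draw, add mass $\nu_t(Y)/M$ to $\mu_t$ at the point drawn\;
}
}
\KwRet $\nu=\nu_\rho$\;
\end{algorithm}

By induction, every fiber has positive mass. Once the values on $W\cap\chi_t$ are fixed, each child contributes at most $M$ points. So $\nu_t$ has at most $k^\omega M^2$ nonzero values. The algorithm thus uses $\poly(n,k^\omega,M)$ operations and evaluations of the $\psi_v$.

\begin{lem}\label{lem:moment}
Let $\psi$ be $\Lambda$-tame, let $C=\Lambda^2k^\omega$ and $\alpha\in(0,1]$, and let $M\ge4|\cT|C^7/\alpha$. Then, for every $x\in[k]^W$,
\[
\E[\nu(x)]=F_W(x)\qquad\text{and}\qquad\E\big[\nu(x)\,|\nu|\big]\le F_W(x)\,\big(Z(W,z)+\alpha\big).
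\]
\end{lem}
\begin{proof}
We have $\E[\mu_t\mid\nu_t]=\nu_t$, and the measures at different children are independent. By induction, $\E\nu_t=\E\mu_t=F_{U_t}$. This proves the first assertion.

Fix $x$, and restrict it to $V_t$ where needed. Let $Y_t$ be the fiber at $t$ that contains $x$. For $y\in[k]^{V_t}$, define
\[
a_t(y)=\frac{\E[\mu_t(x)\mu_t(y)]}{F_{U_t}(x)},\qquad
b_t(y)=\frac{\E[\nu_t(x)\nu_t(y)]}{F_{U_t}(x)},\qquad
m_t=\sum_{y\in Y_t}b_t(y).
\]
We must show that $m_\rho\le Z(W,z)+\alpha$.

Given $\nu_t$, different fibers are sampled independently, and the counts within a fiber are multinomial. Therefore
\[
\E[\mu_t(x)\mu_t(y)\mid\nu_t]\le\nu_t(x)\nu_t(y)+\one[y=x_{V_t}]\,\frac{\nu_t(x)\,\nu_t(Y_t)}{M}.
\]
Together with the independence of the children, this gives
\[
a_t(y)\le b_t(y)+\frac{m_t}{M}\,\one[y=x_{V_t}],\qquad
b_t(y)=F_{U_t^\circ}(y)\prod_{t'\text{ child of }t}a_{t'}(y_{V_{t'}}).
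\]
Substitute these relations into each other down the tree, stopping at a node whenever its indicator term is chosen. We obtain
\begin{equation}\label{eq:expand}
b_t(y)\le\sum_{A}F_{U_t\setminus\bigcup_{s\in A}U_s}(y)\prod_{s\in A}\frac{m_s}{M}\,\one[y_{V_s}=x_{V_s}].
\end{equation}
Here $A$ ranges over the subsets of $R_t\setminus\{t\}$ in which no node is an ancestor of another, including the empty set.

Now sum \eqref{eq:expand} over $y\in Y_t$. In the term for $A$, the coordinates that are not fixed to agree with $x$ are exactly
\[
U_t\setminus\bigcup_{s\in A}V_s=W(R_{t,A}),\qquad\text{where }R_{t,A}=R_t\setminus\bigcup_{s\in A}R_s .
\]
Bounding the factors of all other vertices by one, that term sums to at most $Z(W(R_{t,A}),x)\prod_{s\in A}(m_s/M)$. The set $R_{t,A}$ is connected. The edges leaving it are one edge to each node of $A$, at most one edge to the parent of $t$, and at most two edges leaving $R$. So Lemma~\ref{lem:pieces} gives $Z(U_t,x)\le C^3$ and
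\begin{equation}\label{eq:mt}
m_t\le Z(U_t,x)+\sum_{A\ne\emptyset}C^{|A|+3}\prod_{s\in A}\frac{m_s}{M}.
\end{equation}

We show by induction from the bottom of the tree that $m_t\le Z(U_t,x)+\alpha$. If this holds below $t$, then $m_s\le2C^3$ for all $s\in R_t\setminus\{t\}$. The sum in \eqref{eq:mt} is then at most
\[
C^3\Big[\Big(1+\frac{2C^4}{M}\Big)^{|\cT|}-1\Big]\le\frac{4|\cT|C^7}{M}\le\alpha,
\]
where we used $e^u-1\le2u$ for $u=2|\cT|C^4/M\le1$. This completes the induction. The case $t=\rho$ is the second assertion.
\end{proof}

Closeness in total variation would not give a KL guarantee. Lemma~\ref{lem:moment} gives a pointwise bound, which does.

\begin{coro}\label{cor:pointwise}
In the setting of Lemma~\ref{lem:moment}, take $R=\cT$, run Algorithm~\ref{alg:particles}, and output a point drawn from $\nu/|\nu|$. The law $\wh P_\psi$ of the output satisfies
\[
\wh P_\psi(x)\ge\frac{F_V(x)}{Z(V)+\alpha}\qquad\text{for all }x\in[k]^V.
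\]
\end{coro}
\begin{proof}
We have $\wh P_\psi(x)=\E[\nu(x)/|\nu|]$. By Cauchy--Schwarz, $(\E[\nu(x)])^2\le\E[\nu(x)/|\nu|]\cdot\E[\nu(x)|\nu|]$. Now apply Lemma~\ref{lem:moment}.
\end{proof}

\subsection{Fitting a Tame Model}

For each $v$, let $\Phi_v$ be a finite set of functions local at $v$ that contains the constant $-\log k$. We call these functions \emph{features}, and put $|\Phi|=\sum_v|\Phi_v|$. A Bayes net $Q$ is \emph{covered} if $\log Q(x_v\mid x_{\pa(v)})\in\conv(\Phi_v)$ for every $v$.

\begin{lem}\label{lem:fit}
Let $\alpha\in(0,1/3]$ and $\delta\in(0,1)$. Suppose we are given $\E_{P^*}\varphi$ to within $\alpha/(4n)$ for every feature $\varphi$. There is an algorithm that, with probability at least $1-\delta$, returns a sampler whose law $\wh P$ satisfies
\[
\CE(\wh P)\le\CE(Q)+5\alpha\qquad\text{for every covered Bayes net }Q.
\]
It uses $|\Phi|\cdot\poly(n,k^\omega,B,1/\alpha,\log(|\Phi|/\delta))$ operations and feature evaluations. The sampler uses $\poly(n,k^\omega,B,1/\alpha)$ of them.
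\end{lem}

\begin{proof}
\emph{The objective.}
Let $\Pi$ be the set of pairs $(R,z)$ with $R$ a piece and $z\in[k]^{\partial W(R)}$. Then $|\Pi|=O(n^2k^{2\omega})$. On $\prod_v\conv(\Phi_v)$, define
\[
\Gamma(\psi)=Z(V)+\frac{\alpha}{|\Pi|}\sum_{(R,z)\in\Pi}Z(W(R),z),\qquad
J(\psi)=\Gamma(\psi)-\sum_v\E_{P^*}\psi_v .
\]
The whole tree is a piece, so we can write $\Gamma=\sum_{(R,z)\in\Pi}c_{R,z}Z(W(R),z)$ with positive coefficients that sum to $1+\alpha$. Thus $\Gamma$ is a positive combination of exponentials of linear functions of $\psi$, and $J$ is convex. Let $\psi^*$ be a minimizer of $J$. By Fact~\ref{fact:one},
\begin{equation}\label{eq:compare}
J(\psi^*)\le\CE(Q)+1+\alpha\qquad\text{for every covered }Q.
\end{equation}

Put $J_0=n\log k+2$ and $\Lambda=J_0|\Pi|/\alpha$. Since all $\psi_v$ are nonpositive, $0\le\Gamma\le J$. Consequently,
\begin{equation}\label{eq:tame}
J(\psi)\le J_0\quad\Longrightarrow\quad\psi\text{ is $\Lambda$-tame}.
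\end{equation}
The derivative of $J$ at $\psi$, when $\psi_v$ moves in a direction $\varphi$, is the linear functional
\begin{equation}\label{eq:grad}
g_v(\varphi)=-\E_{P^*}\varphi+\sum_{(R,z)\in\Pi:\ v\in W(R)}c_{R,z}\sum_{y\in[k]^{W(R)}}F_{W(R)}(y,z)\,\varphi(y,z).
\end{equation}
Here $\varphi(y,z)$ is well defined because $\varphi$ depends only on $v$ and its neighbors. We run Algorithm~\ref{alg:fit} with
\[
\theta=\frac{\alpha}{n^2B^2J_0},\qquad
T=\Big\lceil\frac1\theta\log\frac{J_0}{\alpha}\Big\rceil,\qquad
M=\Big\lceil\frac{4|\cT|(\Lambda^2k^\omega)^7}{\alpha}\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{\textsc{FitTameModel}}\label{alg:fit}
Set $\psi_v\gets-\log k$ for every $v$\;
\For{$i=1,\dots,T$}{
For every $v$ and $\varphi\in\Phi_v$, use \textsc{Particles} to estimate $g_v(\varphi)$ to within $\alpha/(2n)$\;
For every $v$, let $\varphi_v\in\Phi_v$ have the smallest estimate\;
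For every $v$, set $\psi_v\gets(1-\theta)\psi_v+\theta\varphi_v$\;
}
\KwRet the sampler for $\wh P_\psi$ from Corollary~\ref{cor:pointwise}\;
\end{algorithm}

\emph{Estimating the derivative.}
Suppose the current model satisfies $J(\psi)\le J_0$, so that it is $\Lambda$-tame. Run \textsc{Particles} once for each $(R,z)\in\Pi$, and substitute its output $\nu$ for $F_{W(R)}$ in the second term of \eqref{eq:grad}. By Lemma~\ref{lem:moment}, this gives an unbiased estimate of that term. Summing the second bound of the lemma over $x$ gives $\E|\nu|^2\le\Lambda(\Lambda+\alpha)\le2\Lambda^2$. By the triangle inequality in $L^2$, the estimate has standard deviation at most $(1+\alpha)\sqrt2\,B\Lambda\le2B\Lambda$.

Take a median of means over $O\big((nB\Lambda/\alpha)^2\log(T|\Phi|/\delta)\big)$ independent repetitions. With probability at least $1-\delta/T$, the error is at most $\alpha/(4n)$ for all features at once. Adding the given estimates of the first term yields the accuracy required in the algorithm.

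\emph{One iteration.}
Suppose that $J(\psi)\le J_0$ and that the estimates are accurate. Then $g_v(\varphi_v)$ is within $\alpha/n$ of the minimum of $g_v$ over $\conv(\Phi_v)$. By convexity of $J$,
\[
\sum_vg_v(\varphi_v-\psi_v)\le\sum_vg_v(\psi_v^*-\psi_v)+\alpha\le J(\psi^*)-J(\psi)+\alpha .
\]
Let $\psi'$ be the next iterate. Each exponent appearing in $\Gamma$ changes by some $u$ with $|u|\le\theta nB\le1$. Since $e^u\le1+u+u^2$ in this range,
\[
J(\psi')\le J(\psi)+\theta\sum_vg_v(\varphi_v-\psi_v)+\theta^2n^2B^2\,\Gamma(\psi).
\]
The last term is at most $\theta\alpha$, because $\Gamma(\psi)\le J_0$. Combining the two displays gives
\begin{equation}\label{eq:step}
J(\psi')-J(\psi^*)\le(1-\theta)\big(J(\psi)-J(\psi^*)\big)+2\theta\alpha .
\end{equation}

\emph{All iterations.}
Let $\psi^{(i)}$ be the model after $i$ iterations. The initial model is the uniform Bayes net, so $J(\psi^{(0)})=n\log k+1+\alpha$. As long as the estimates are accurate, induction using \eqref{eq:step} gives
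\[
J(\psi^{(i)})-J(\psi^*)\le(1-\theta)^i\big(J(\psi^{(0)})-J(\psi^*)\big)+2\alpha .
\]
This bound implies $J(\psi^{(i)})\le J(\psi^{(0)})+2\alpha\le J_0$, which is the hypothesis needed for the next iteration. By a union bound, all $T$ iterations succeed with probability at least $1-\delta$. The final model $\psi$ is then $\Lambda$-tame by \eqref{eq:tame}, and our choice of $T$ gives $J(\psi)\le J(\psi^*)+3\alpha$.

Corollary~\ref{cor:pointwise}, the inequality $\log u\le u-1$, and \eqref{eq:compare} now give
\[
\CE(\wh P_\psi)\le-\sum_v\E_{P^*}\psi_v+\log\big(Z(V)+\alpha\big)\le J(\psi)+\alpha-1\le\CE(Q)+5\alpha .
\]

\emph{Running time.}
The numbers $|\Pi|$, $\Lambda$, $M$ and $T$ are all $\poly(n,k^\omega,B,1/\alpha)$. Each $\psi_v$ is a combination of at most $T+1$ features, so the cost of one run of \textsc{Particles} does not depend on $|\Phi|$. Each feature is then evaluated on polynomially many particles per repetition. The stated bounds follow.
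\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\alpha=\eps/6$. Let $D^*$ be the DAG of a distribution that minimizes $\CE$ over $\cC_\subseteq(G,d)$. Build the add-one tables from $m=\widetilde O(nk^{d+1}/\eps)$ samples, so that Fact~\ref{fact:addone} applies to $D^*$ with failure probability $\delta/3$. Let
\[
\Phi_v=\{-\log k\}\cup\big\{\log P^+_{v,S}: S\text{ is a set of at most $d$ neighbors of }v\big\}.
\]
These features are local at $v$, with $B=\log(m+k)$. We have $|\Phi|\le n(n^d+1)$, and the Bayes net $P^+_{D^*}$ is covered.

By Hoeffding's inequality, $O(n^2B^2\alpha^{-2}\log(|\Phi|/\delta))=\widetilde O(n^2/\eps^2)$ fresh samples estimate all feature means to within $\alpha/(4n)$, except with probability $\delta/3$. Apply Lemma~\ref{lem:fit} with failure probability $\delta/3$. With probability at least $1-\delta$ overall,
\[
\CE(\wh P)\le\CE(P^+_{D^*})+5\alpha\le\min_{Q\in\cC_\subseteq(G,d)}\CE(Q)+\eps .
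\]
Subtracting the entropy of $P^*$ gives the KL guarantee. Building a table and estimating its mean take time $\poly(n,k^d,1/\eps,\log(1/\delta))$, and evaluating a feature is a table lookup. The time bounds follow from Lemma~\ref{lem:fit} and Fact~\ref{fact:td}. \qed

\section{Optimality for Statistical Query Algorithms}\label{sec:sq}

A statistical query of tolerance $\tau$ is a function $g$ into $[-1,1]$. It may be answered by any number within $\tau$ of $\E_{P^*}g$. Part (ii) below is the classical parity argument \cite{BFJKMR94}, included for completeness.

\begin{prop}\label{prop:sq}
Fix $d$ and $w$, and let $k=2$ and $\eps=0.1$.
\begin{itemize}
\item[(i)] The guarantee of Theorem~\ref{thm:upper} can be attained, with probability $2/3$ and in time $n^{d+O(1)}$, using only $O(n^{d+1})$ statistical queries of tolerance $\Omega(1/(n\log n))$.
\item[(ii)] Let $G$ be a star. Any statistical query learner that $\eps$-approximates every $P^*\in\cC(G,d)$ with probability $2/3$ needs $\Omega(\tau^2n^d)$ queries of tolerance $\tau$.
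\end{itemize}
\end{prop}
\begin{proof}
(i) Put $\alpha=\eps/6$ and $B=\log(4n/\alpha)$. Let $\Phi_v$ consist of $-\log2$ and all $\{-B,0\}$-valued functions of $v$ and at most $d$ of its neighbors. Then $|\Phi|=O(n^{d+1})$. Take any $Q\in\cC_\subseteq(G,d)$, and mix each of its tables with the uniform table at rate $\alpha/(2n)$. The result is covered, and its cross-entropy is at most $\CE(Q)+\alpha$. Lemma~\ref{lem:fit} needs one query of tolerance $\alpha/(4nB)$ per feature.

(ii) Let $v$ be the center of the star. For a set $S$ of $d$ other vertices, let $P_S$ be uniform on the points of $\{\pm1\}^n$ with $x_v=\prod_{i\in S}x_i$. Then $P_S\in\cC(G,d)$, and distinct $P_S$ are at total variation distance $1/2$. By Pinsker's inequality, one output is an $\eps$-approximation for at most one of them.

The mean of $g$ under $P_S$ differs from its uniform mean by the Fourier coefficient $\wh g(S\cup\{v\})$. By Parseval's identity, this exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $S$. Let the oracle return the uniform mean whenever that is allowed. Fix the learner's random bits. If it makes $q$ queries, then it gives the same output for all but $q\tau^{-2}$ sets $S$. Its success probability on a uniformly random $S$ is therefore at most $(q\tau^{-2}+1)/\binom{n-1}{d}$.
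\end{proof}

\section{Discussion}

\paragraph*{Conclusion}
Under rETH, orienting a known skeleton is harder than learning a distribution that factorizes over it, even in the realizable setting. On chordal skeletons, the first task has exponent $\Theta(d^2)$, so the dynamic program of \cite{BGGSV} implements structure sampling with an optimal exponent up to a constant factor. The second task can be solved with exponent $d+O(1)$. On skeletons of logarithmic treewidth, the gap between the two tasks is superpolynomial.

\end{document}
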